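# THE POWER OF FEASIBLE REGION REDUCTION FOR THE SIMPLE PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** A feasible region reduction cut may remove feasible solutions as long as an optimal one survives. We study how far such cuts can raise the linear programming bound of the simple plant location problem with $m$ plants, $n$ customers and general nonnegative costs. A *reduction scheme* is a finite list of linear programs, from which an arbitrary, not necessarily efficient, rule picks one after the costs are seen. If the list may depend on the fixed costs, a scheme of polynomial total size gives a bound within a factor 2 of the optimum. We prove that 2 is the exact threshold: every smaller constant requires total size $2^{(m+n)^{\Omega(1)}}$ in the worst case, even if the list also depends on how the customers rank the plants. Every constant factor requires such a size if the cuts must be valid for the efficient region, or if the list is independent of the fixed costs. Closing the gap completely requires, in the worst case, total size $2^{m-O(\sqrt{m\log m})}$, nearly that of complete enumeration.

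## 1. Introduction

The simple plant location problem (SPLP) with plants $I=\{1,\dots,m\}$ and customers $J=\{1,\dots,n\}$ is the program

$$
\begin{aligned}
(P)\qquad \min\quad & \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij} &&&\\
\text{s.t.}\quad & \sum_{i\in I}x_{ij}=1, && j\in J, &(1)\\
& 0\le x_{ij}\le y_i, && i\in I,\ j\in J, &(2)\\
& y_i\in\{0,1\}, && i\in I. &(3)
\end{aligned}
$$

The fixed costs $f_i$ and service costs $c_{ij}$ are nonnegative, and no triangle inequality is assumed. We write OPT for the optimal value.

The classical way to tighten the linear programming (LP) relaxation of (P) is to add valid inequalities [6,7]. Myung and Tcha [18] observed that a cut only has to preserve the optimum. From the order of the service costs they obtained the *efficient region*, in which every customer uses its cheapest open plant. They then derived *feasible region reduction cuts* (FRRCs), which hold on this region but not for all feasible solutions. Logic cuts [11] and supervalid inequalities [12] rest on the same principle. Their work leaves open how much can be gained when cuts may depend on the costs and discard feasible solutions.

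Some limit on this dependence is necessary, since the cut "objective $\ge$ OPT" closes every gap. We limit only the amount of information used. A reduction scheme is a finite list of LPs, with auxiliary variables allowed. For each cost vector, some member must retain an optimal solution and give a good bound. A list of $2^k$ members thus represents any method that builds its LP from $k$ bits of information about the costs, however these bits are computed. Information that is fixed in advance, such as the customers' rankings of the plants, is free.

The purpose of this paper is to determine the worst-case power of such schemes. We prove the following.

- When the fixed costs are known in advance, two FRRCs from a list of $m^2$ pairs bring the LP bound within a factor 2 of OPT. This is an existence statement, since the right pair is hard to find.
- Any smaller constant factor requires total size $2^{(m+n)^{\Omega(1)}}$, even with unit fixed costs and known rankings. This is our main result.
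- Every constant factor requires such a size if all members contain the efficient region, or if the fixed costs are not known in advance.
- The factor 1 requires total size $2^{m-O(\sqrt{m\log m})}$, for suitable known rankings of $\binom m2$ customers and any known positive fixed costs.

None of the lower bounds uses a complexity assumption.

Lower bounds on the size of LPs go back to Yannakakis [21]. They are known for exact formulations [9,13], for approximate ones [1,15] and for semidefinite relaxations [14]. All of these concern one relaxation that contains every feasible solution. Extensions treat mixed-integer formulations [4] and differences of two LPs [3], and Bienstock and McClosky [2] used cost-dependent formulations for upper bounds. A member of a reduction scheme need neither contain the integer hull nor lie inside it. The first and third results above show that lower bounds for relaxations can fail for schemes, so a different argument is needed.

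Section 2 defines schemes and states the known results that we use. Section 3 establishes the threshold 2, and Section 4 treats exact schemes. Concluding remarks are given in Section 5.

## 2. Reduction schemes for the SPLP

A *profile* gives each customer a strict ranking of the plants. Service costs *follow* the profile if, for each $j$, the numbers $c_{ij}$ increase strictly along the ranking of $j$. For a nonempty $S\subseteq I$, let $p(S)$ be the solution that opens $S$ and assigns every customer to its first plant in $S$. The efficient region $\widehat F$ is the convex hull of these points. If the costs follow the profile, every optimal solution has the form $p(S)$.

A *formulation* $Q$ is the projection onto the $(x,y)$-space of a polyhedron given by real linear equations and inequalities. Its *size* is one plus the number of inequalities. A *reduction scheme* is a finite list of formulations, and its size is the sum of their sizes.

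Fix $\alpha\ge1$. A formulation $Q$ *serves* a cost vector if it contains an optimal solution and the objective is at least $\mathrm{OPT}/\alpha$ on $Q$. The minimum over $Q$ then lies between $\mathrm{OPT}/\alpha$ and OPT. A scheme has *ratio* $\alpha$ on a class of cost vectors if each vector in the class is served by some member.

We may use costs with ties in our proofs. Suppose that $c$ increases only weakly along the rankings. Add $\epsilon c'$, where $c'$ follows the profile and has entries in $[1,3]$. Along some sequence $\epsilon\to0$, the serving member $Q$ and its optimal point $p(S)$ stay the same. In the limit, $p(S)\in Q$ is optimal for $c$, and $Q$ serves $c$.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. It is subadditive under sums and under partitions of the rows or columns. The following is the easy direction of the factorization theorem.

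**Theorem 1 (Yannakakis [21])** *Let $Y$ be a finite set of points of a formulation $Q$. There are $\operatorname{size}(Q)$ nonnegative functions on $Y$ such that every affine function that is nonnegative on $Q$ agrees on $Y$ with a nonnegative combination of them.*

These functions are the constant 1 and the slacks of the inequalities at fixed preimages of the points.

For a nonnegative function $h$ on $\{0,1\}^d$, let $\deg_+h$ be the least $k$ such that $h$ is a sum of nonnegative functions of at most $k$ variables each.

**Theorem 2 (Kothari, Meka and Raghavendra [15])** *There are constants $C_1,C_2>0$ with the following property. Let $h:\{0,1\}^d\to\mathbb R_+$ have mean 1, and let $b\ge C_1\log d$. Index rows by $d$-tuples of affine maps $L_i:\mathbb F_2^b\to\mathbb F_2$, and columns by $d$-tuples of vectors $w_i\in\mathbb F_2^b$. Then the matrix with entries $h(L_1(w_1),\dots,L_d(w_d))$ has nonnegative rank at least $2^{C_2b\deg_+(h+1/d)}$.*

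In [15] this is proved for the submatrix given by an inner-product gadget.

**Theorem 3 (McDiarmid [16])** *Let $D$ be a nonempty subset of a product of $d$ finite sets, with the uniform distribution and the Hamming distance. Then for $t\ge0$,*
$$\Pr(D)\,\Pr(\operatorname{dist}(\cdot,D)\ge t)\le e^{-t^2/d}.$$

This form follows by applying both tails of the bounded differences inequality to $\operatorname{dist}(\cdot,D)$.

## 3. The threshold for the ratio

We first give a small scheme of ratio 2. We then construct hard instances and show that no small scheme does better.

### 3.1. A scheme of ratio 2

For $i\in I$ and $k\in\{1,\dots,m\}$, let $Q_{ik}$ be the LP relaxation of (P) with the two cuts
$$y_i=1,\qquad \sum_{l\in I}f_ly_l\ge kf_i. \tag{4}$$

**Proposition 4** *For any fixed costs, the $m^2$ formulations $Q_{ik}$ have ratio 2 on the class of all nonnegative service costs.*

Proof:
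We use an inequality familiar from local search [5]. Let $S$ be an optimal set of plants, and put $d_j=\min_{l\in S}c_{lj}$. Let $i$ be a plant of $S$ with the largest fixed cost, and choose $k$ with $kf_i\le\sum_{l\in S}f_l\le(k+1)f_i$. Then $Q_{ik}$ contains an optimal solution.

The saving $\sum_j\max(0,d_j-c_{lj})$ is zero for $l\in S$. By optimality it is at most $f_l$ for $l\notin S$. Hence (1) and (2) give, for every $(x,y)\in Q_{ik}$,
$$\sum_jd_j\le\sum_{l,j}c_{lj}x_{lj}+\sum_{l\notin S}f_ly_l .$$
By (4), $\sum_{l\in S}f_l\le f_iy_i+\sum_lf_ly_l$. Adding the two inequalities yields $\mathrm{OPT}\le2\sum_lf_ly_l+\sum_{l,j}c_{lj}x_{lj}$. □

**Example 3.1.** Take the standard set covering example in which plants and customers are the nonzero vectors of $\mathbb F_2^d$. Let $f_i=1$. Let $c_{ij}=0$ if $\langle i,j\rangle=1$, and $c_{ij}=2$ otherwise. The optimal plant sets are the bases, so $\mathrm{OPT}=d$, while $y_i=2^{1-d}$ gives an LP value below 2. The cut $\sum_iy_i\ge d$ removes all smaller plant sets and raises the bound to $d$.

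An efficient rule for picking a serving member would estimate the value of set covering within a factor 2, which is NP-hard [8]. The next theorem holds however the member is picked.

**Theorem 5** *Let $\alpha\ge1$. In each of the following cases there are a constant $\varepsilon>0$ and profiles with arbitrarily large $m$ for which every scheme of ratio $\alpha$ has size at least $2^{(m+n)^\varepsilon}$.*

(i) *$\alpha<2$, and the class consists of unit fixed costs with all service costs that follow the profile.*

(ii) *$\alpha$ is arbitrary, the class is as in* (i)*, and every member must contain $\widehat F$.*

(iii) *$\alpha$ is arbitrary, and the class consists of all fixed costs with all service costs that follow the profile.*

Case (ii) covers all valid inequalities and all cuts derived from the efficient region. For (i) and (iii), we plant an optimum near a random set of plants. A member that serves many instances must retain solutions close to many planted sets. By concentration of measure, it then retains a solution close to almost every such set. This will be enough to apply Theorem 2.

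### 3.2. The hard instances

Let $q=2^\kappa\ge16$, and let $[r]=\{1,\dots,r\}$ be a set of *blocks*. A *test* $\tau$ specifies a block $v(\tau,s)$ and an element $a(\tau,s)\in\mathbb F_q$ for each position $s\in\mathbb F_q$.

Let $A=(A_1,\dots,A_r)$ with $A_v\subseteq\mathbb F_q$, and let $\ell$ be one of the $q^2$ polynomials over $\mathbb F_q$ of degree at most 1. We say that $A$ *misses* $(\tau,\ell)$ if
$$a(\tau,s)+\ell(s)\notin A_{v(\tau,s)}\qquad\text{for all } s .$$
For a given list of tests, let $u(A)$ be the fraction of pairs $(\tau,\ell)$ that $A$ misses. For $z\in\mathbb F_q^r$, let $u(z)$ be its value at $A_v=\{z_v\}$.

Part (c) below uses the usual construction of local distributions for random linear systems [19,20].

**Lemma 6** *For every $\eta>0$ there are an integer $\Delta$ and a number $\gamma>0$ such that, for all large $r$, some list of $\Delta r$ tests has the following properties.*

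(a) *$|u(A)-(1-\bar a/q)^q|\le\eta$ for every $A$, where $\bar a=\frac1r\sum_v|A_v|$.*

(b) *For every $V\subseteq[r]$, the fraction of tests that involve a block of $V$ is at most $q|V|/r+\eta$.*

(c) *The function $u(z)-1/q$ is not a sum of nonnegative functions of at most $\gamma r$ coordinates each.*

Proof:
Choose all $v(\tau,s)$ and $a(\tau,s)$ uniformly and independently. A fixed $A$ misses a pair with probability $(1-\bar a/q)^q$. A test involves a fixed $V$ with probability at most $q|V|/r$. There are $2^{qr}$ choices of $A$ and $2^r$ of $V$. So for large $\Delta$, Hoeffding's inequality gives (a) and (b) with probability tending to 1.

Within a set of $k\le r/q$ tests, call a position a *repeat* if its block has occurred at an earlier position. The probability that some set of $k$ tests has more than $5k/4$ repeats is at most
$$\Big(\frac{e\Delta r}{k}\Big)^k2^{qk}\Big(\frac{qk}{r}\Big)^{5k/4}=\Big(C\,(k/r)^{1/4}\Big)^k,$$
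where $C$ depends only on $q$ and $\Delta$. For small $\gamma$, the sum over $1\le k\le4\gamma r$ is at most $1/3$. Fix a list that satisfies (a) and (b) and has no such set. In any $k\le4\gamma r$ tests, at most $5k/2$ positions then share their block with another position of these tests.

A *check* is an array $(\xi_{\tau s})$ over $\mathbb F_q$ with $\sum_s\xi_{\tau s}=\sum_ss\,\xi_{\tau s}=0$ for each $\tau$. It defines the equation
$$\sum_{\tau,s}\xi_{\tau s}\big(z_{v(\tau,s)}-a(\tau,s)\big)=0 .$$
A nonzero row of a check has at least three nonzero entries. So if a check has $k\le4\gamma r$ nonzero rows, its equation involves at least $3k-5k/2=k/2$ variables.

For $U\subseteq[r]$ with $|U|\le\gamma r$, let $\mathcal L_U$ consist of the checks with at most $4\gamma r$ nonzero rows whose equations involve only variables in $U$. Each has at most $2\gamma r$ nonzero rows, so $\mathcal L_U$ is a vector space. Every nonzero member involves some variable, so the equations are consistent.

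Let $\mu_U$ be the uniform distribution on their solutions in $\mathbb F_q^U$. For $U'\subseteq U$, the equations implied on $U'$ are exactly those of $\mathcal L_{U'}$. Thus $\mu_U$ has marginal $\mu_{U'}$.

Assign to each additive character with support $U$, $|U|\le\gamma r$, its mean under $\mu_U$, and extend linearly. The resulting functional $\widetilde E$ agrees with the mean under $\mu_U$ on every function of the coordinates in $U$. In particular, it is nonnegative on the sums described in (c).

If $U$ is the set of blocks of a test $\tau$, then on the support of $\mu_U$ the map $s\mapsto z_{v(\tau,s)}-a(\tau,s)$ is a polynomial $\ell_0$ of degree at most 1. The pair $(\tau,\ell)$ is missed exactly when $\ell-\ell_0$ is a nonzero constant. Hence $\widetilde Eu=(q-1)/q^2<1/q$, which proves (c). □

**Parameters.** According to the case of Theorem 5, choose a positive integer $\beta$ and numbers $\varphi,\rho$ as in Table 1. In each case $\alpha\rho<\beta+1$.

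Table 1. Parameters of the construction

| case | $\beta$ | $\varphi$ | $\rho$ |
|---|---|---|---|
| (i) | $1$ | $1$ | $1$ |
| (ii) | $>\alpha$ | $1$ | $1$ |
| (iii) | $>2\alpha$ | $1/\beta$ | $2$ |

As in Guha and Khuller [10], we balance fixed costs against a penalty for uncovered customers. For $q>\beta$ put
$$\Lambda=(1-\beta/q)^{1-q},\qquad \psi(t)=t+\Lambda(1-t/q)^q\quad(0\le t\le q).$$
The function $\psi$ is strictly convex, with minimum $\psi(\beta)=\beta+1-\beta/q$. Also $\Lambda\to e^\beta$ as $q\to\infty$. We can therefore fix $q$, and then $\delta\in(0,0.1]$, so that
$$\psi(\beta)/\alpha\ \ge\ \rho+2\Lambda/q+\big(3+\beta+(3q+2)\Lambda\big)\delta. \tag{5}$$
The number $\eta\le\delta$ will be fixed in Lemma 7. All these are constants, while $r$ grows. Take the tests of Lemma 6, and put $b=\lceil C_1\log(\kappa r)\rceil$.

**Plants.** Let $W=\mathbb F_2\times\mathbb F_2^{\kappa b}$. The plants are the triples $(v,h,\omega)\in[r]\times[\beta]\times W$, and $v$ is the block of the plant. Let $G=W^{[r]\times[\beta]}$. Each $g\in G$ defines a set of $\beta r$ plants,
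$$S(g)=\{(v,h,g_{vh}):v\in[r],\ h\in[\beta]\}.$$

An instance is indexed by a pair $(L,g)$, where $g\in G$ and $L=(L_1,\dots,L_r)$ consists of $\mathbb F_2$-affine maps $L_v:\mathbb F_2^{\kappa b}\to\mathbb F_q$. Fix distinct $o_1=0,o_2,\dots,o_\beta\in\mathbb F_q$. In the instance $(L,g)$, the plant $(v,h,g_{vh}+(\sigma,w))$ is of one of two kinds.

- If $\sigma=0$, it is *live*. It has fixed cost 1 and *label* $L_v(w)+o_h$.
- If $\sigma=1$, it is *dead*. It has fixed cost $\varphi$ and no label.

In cases (i) and (ii), all fixed costs equal 1.

**Customers.** Each customer has a set of *near* plants, which it ranks first, and a *penalty*. The rankings are otherwise arbitrary. In a given instance, an *active* customer pays 0 at near plants and its penalty elsewhere. An inactive customer pays 0 everywhere.

- For each pair $(\tau,\ell)$ and each choice of the parts of $(L,g)$ belonging to the blocks of $\tau$, there is a customer with penalty $\Lambda/(\Delta q^2)$. Its near plants are those that, under this choice, are live in block $v(\tau,s)$ with label $a(\tau,s)+\ell(s)$ for some $s$. It is active when $(L,g)$ agrees with the choice.
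- For each plant there is a customer with penalty $\delta$ and only that plant near. It is active when the plant belongs to $S(g)$.

The profile is the same for all instances, and $m+n=r^{O(1)}$. Let $A(S)$ list, for each block, the labels of the live plants of $S$. The cost of $p(S)$ in the instance $(L,g)$ is
$$\operatorname{cost}(S)=|S_{\rm live}|+\varphi|S_{\rm dead}|+\delta|S(g)\setminus S|+\Lambda r\,u(A(S)). \tag{6}$$
Only the last term depends on $L$.

**Lemma 7** *If $\eta$ is small enough, every instance $(L,g)$ has $\mathrm{OPT}\ge r(\psi(\beta)-\Lambda\delta)$, and every optimal set $S$ satisfies $|S\triangle S(g)|\le\delta r$.*

Proof:
Let $\bar a$ be the mean size of the sets in $A(S)$. By (6) and Lemma 6(a), $\operatorname{cost}(S)-r(\psi(\beta)-\Lambda\eta)$ is at least the sum of the four nonnegative numbers
$$r(\psi(\bar a)-\psi(\beta)),\qquad |S_{\rm live}|-\bar ar,\qquad \varphi|S_{\rm dead}|,\qquad \delta|S(g)\setminus S| .$$
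This proves the bound on OPT.

The set $S(g)$ has $\beta$ distinct labels in every block, so it costs at most $r(\psi(\beta)+\Lambda\eta)$. For an optimal $S$, each of the four numbers is therefore at most $2\Lambda\eta r$. As $\eta\to0$, this forces $\bar a\to\beta$, $|S|/r\to\beta$ and $|S(g)\setminus S|/r\to0$, uniformly in $r$, $L$ and $g$. The claim follows from $|S\triangle S(g)|=|S|-\beta r+2|S(g)\setminus S|$. □

### 3.3. The lower bound

Proof of Theorem 5:
For $w=(w_1,\dots,w_r)\in(\mathbb F_2^{\kappa b})^r$, write $L(w)=(L_1(w_1),\dots,L_r(w_r))$. Consider the matrix
$$M(L,w)=u(L(w))-2/q .$$
By Lemma 6(a), $u(z)\ge1/4$ for all $z$, so $M$ is positive.

Regard $u-2/q$ as a function of $d=\kappa r$ bits, and divide it by its mean to obtain $h$. For large $r$, the function $h+1/d$ is a positive multiple of $u-\zeta$ for some $\zeta\ge1/q$. So $\deg_+(h+1/d)>\gamma r$ by Lemma 6(c). Up to scaling, $M$ contains the matrix of Theorem 2. Hence
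$$M\text{ has nonnegative rank at least }2^{\Omega(r)}. \tag{7}$$

Take a scheme of ratio $\alpha$ and size $\Sigma$, and put $\nu=\delta^2/(2\beta)$. We show that if $\Sigma\le e^{\nu r/2}$, then $M$ has nonnegative rank at most $r^{O(1)}\Sigma$. With (7), this gives $\Sigma\ge2^{\Omega(r)}$ in either event, and the theorem follows because $m+n=r^{O(1)}$. We first treat cases (i) and (iii).

*Step 1: wide members come close to almost every planted set.* For a member $Q$, let $G_Q$ be the set of $g\in G$ such that $Q$ contains some $p(S)$ with $|S\triangle S(g)|\le\delta r$. Call $Q$ *wide* if $|G_Q|\ge e^{-\nu r}|G|$. Call $g$ *good* if both of the following hold.

- Every member $Q$ with $g\in G_Q$ is wide.
- Every wide member contains some $p(S)$ with $|S\triangle S(g)|\le3\delta r$.

The first condition fails for a fraction at most $\Sigma e^{-\nu r}$ of $G$. For the second, apply Theorem 3 to the $\beta r$ coordinates of $G$. If $Q$ is wide, all but a fraction $e^{-\nu r}$ of $G$ lies within distance $\delta r$ of $G_Q$. Changing one coordinate of $g$ changes $S(g)$ by two plants, so the second condition also fails for a fraction at most $\Sigma e^{-\nu r}$. For large $r$, at least three quarters of $G$ is good.

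If $g$ is good, Lemma 7 shows that for every $L$ the instance $(L,g)$ is served by a wide member.

*Step 2: partitioning the matrix.* For a column $w$, define $d(w)\in G$ by $d(w)_{v1}=(0,w_v)$ and $d(w)_{vh}=(1,0)$ for $h\ge2$. Say that $g$ *covers* $w$ if both $g$ and $g+d(w)$ are good. A random $g$ covers a given column with probability at least $1/2$. Since there are $2^{\kappa br}$ columns, some $\kappa br+1$ elements of $G$ cover all of them.

Partition the columns according to a covering element $g$. Within each part, partition the rows $L$ according to a wide member $Q$ that serves $(L,g)$. It suffices to show that the submatrix belonging to $g$ and $Q$ has nonnegative rank at most $\operatorname{size}(Q)+r^{O(1)}$.

*Step 3: factoring a submatrix.* Put $T_w=S(g+d(w))$. In the instance $(L,g)$, this set has exactly one live plant in block $v$, with label $L_v(w_v)$. Thus $u(A(T_w))=u(L(w))$. Its fixed cost is $r(1+(\beta-1)\varphi)\le\rho r$.

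Since $g+d(w)$ is good and $Q$ is wide, we can choose $S_w$, independently of $L$, with
$$p(S_w)\in Q,\qquad |S_w\triangle T_w|\le3\delta r .$$
Let $B_w$ be the sum of the first three terms of (6) for $S_w$. Let $\pi_w$ be the fraction of tests that involve a block in which $S_w$ and $T_w$ differ. Neither depends on $L$, and by Lemma 6(b),
$$B_w\le r\big(\rho+(3+\beta)\delta\big),\qquad \pi_w\le(3q+1)\delta. \tag{8}$$
Put $\theta=r(\psi(\beta)/\alpha-\Lambda\delta)$, which is at most $\mathrm{OPT}/\alpha$ by Lemma 7. By (6),
$$
M(L,w)=\frac{\operatorname{cost}(S_w)-\theta}{\Lambda r}
+\Big[u(A(T_w))-u(A(S_w))+\pi_w\Big]
+\Big[\frac{\theta-B_w}{\Lambda r}-\pi_w-\frac2q\Big]. \tag{9}
$$

For every row of the submatrix, the objective is at least $\theta$ on $Q$. By Theorem 1, the first term of (9) has nonnegative rank at most $\operatorname{size}(Q)$.

The second term is an average over the tests. A test contributes 0 if $S_w$ and $T_w$ agree on its blocks. Otherwise it contributes 1 plus a difference of two numbers in $[0,1]$. So each test contributes a nonnegative matrix. This matrix depends on $L$ only through at most $q$ of the maps $L_v$, and hence has $r^{O(1)}$ distinct rows. The second term therefore has nonnegative rank $r^{O(1)}$.

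The third term depends only on $w$, and it is nonnegative by (5) and (8). This completes cases (i) and (iii).

In case (ii), take $g=0$ and $S_w=T_w=\{(v,1,(0,w_v)):v\in[r]\}$. This set has fixed cost $r=\rho r$, and $p(S_w)$ lies in every member. Partition the rows according to the serving member and use (9) as before. □

The same instances give a bound in the metric case. Call service costs *metric* if $c_{ij}$ is a demand of $j$ times the distance from $i$ to $j$ in some metric.

**Corollary 8** *If $1\le\alpha<(e+4)/(e+2)=1.423\ldots$, the conclusion of Theorem 5*(i) *holds even when the class is restricted to metric service costs.*

Proof:
Add half of its penalty to every cost of each active customer. Each customer's costs are now a demand times distances in $[1,3]$, and this remains true after the perturbation of Section 2. Such distances extend to a metric, with distance 2 between two plants and between two customers.

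The cost of every $p(S)$ rises by $r(\Lambda+\delta)/2$. The proof above therefore applies with $(\Lambda+\delta)/2$ added to both $\psi(\beta)$ and $\rho$, and with this constant cost included in $B_w$. As $q\to\infty$ and $\delta\to0$, the two quantities tend to $2+e/2$ and $1+e/2$. So (5) can be met. □

## 4. Closing the gap completely

A scheme of ratio 1 is obtained by fixing $k$ of the variables $y_i$ in all possible ways and writing down the convex hull of the remaining points $p(S)$. Its size is $O(2^m)$ for every $k$. In this section we show that no other use of information about the costs is substantially better.

Call a profile *rich* if every set of one or two plants is an initial segment of some ranking. For $m\ge3$ there are rich profiles with $\binom m2$ customers.

**Theorem 9** *Fix a rich profile with $m\ge3$ and any positive fixed costs. Every scheme of ratio 1 on the service costs that follow the profile has size at least $2^{m-O(\sqrt{m\log m})}$.*

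As in [9,13], the hard objectives are squares of affine functions. We use random coefficients, which lets us control a formulation even when it retains only some of the solutions.

### 4.1. Levels of a random linear function

Put $K=16m^5$ and $T=m^2K$. Let $a_1,\dots,a_m$ be independent, each a sum of $m$ independent uniform elements of $\{0,\dots,K-1\}$. Then $0\le a\cdot z\le T-4$ on $\{0,1\}^m$. For $Y\subseteq\{0,1\}^m$, put
$$h_Y(t)=|\{z\in Y:a\cdot z=t\}| .$$
The next lemma says that a heavy level is rarely next to a nearly empty one. Its collision step is in the spirit of the isolation lemma [17].

**Lemma 10** *For every $Y\subseteq\{0,1\}^m$ and $0<\lambda\le1/4$ there is a random variable $D_Y\ge0$ with $\mathbb ED_Y\le4m^2/\lambda^3$ such that, for all integers $t,t'$ with $|t-t'|=1$,*
$$h_Y(t')\le4\lambda|Y|+h_Y(t)/\lambda+D_Y .$$

Proof:
Assume $Y\ne\emptyset$. A *node* $v$ of height $i$ is an assignment to $z_{i+1},\dots,z_m$ that occurs in $Y$. The nodes form a binary tree whose root has height $m$. Let $Y_v\subseteq\{0,1\}^i$ be the set of completions of $v$ in $Y$. Let $h_v(t)$ count those with $a_1z_1+\dots+a_iz_i=t$.

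*Smooth nodes.* Expand $h_v$ in its discrete Fourier series on the $T$ integers $-1,\dots,T-2$, with coefficients $\hat h_v(k)=\sum_th_v(t)e^{-2\pi\mathrm ikt/T}$. Let $\bar h_v$ be the part of the series with $|k|\le m^2$. It is a real trigonometric polynomial of degree at most $m^2$.

For $m^2<|k|\le T/2$, we have
$$\big|\mathbb Ee^{2\pi\mathrm ika_1/T}\big|\le\big(K|\sin(\pi k/T)|\big)^{-m}\le2^{-m}.$$
Hence $\mathbb E|\hat h_v(k)|^2\le|Y_v|+2^{-m}|Y_v|^2\le2|Y_v|$. Parseval's identity gives $\mathbb E\sum_t(h_v(t)-\bar h_v(t))^2\le2|Y_v|$.

Call $v$ *smooth* if $|h_v-\bar h_v|\le\lambda|Y_v|$ at all these integers, and *rough* otherwise. Then
$$\Pr(v\text{ is rough})\le\frac{2}{\lambda^2|Y_v|}. \tag{10}$$
Nodes of height 0 are rough, since they have $h_v(0)=1$ and $\bar h_v(0)\le1/2$.

*Collisions.* Call an integer $t$ *steep* for $v$ if $h_v(t)\le\lambda|Y_v|$ while $h_v$ exceeds $3\lambda|Y_v|$ at $t-1$ or $t+1$. If $v$ is smooth and $t$ is steep, then $\bar h_v-2\lambda|Y_v|$ is not identically zero and has a zero at distance less than 1 from $t$. It has at most $2m^2$ zeros per period. So a smooth node has at most $4m^2$ steep integers.

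A node of height $i$ is a *collision* if it has two smooth children and $a_i=s_0-s_1$, where $s_0$ is steep for the child with $z_i=0$ and $s_1$ is steep for the other child. Given $a_1,\dots,a_{i-1}$, this has probability at most $(4m^2)^2/K=1/m$.

Let $k(v)$ be the number of collisions among the proper ancestors of $v$, and put
$$\Phi=\sum_{v\text{ rough}}2^{k(v)}|Y_v|^2,\qquad D_Y=\frac{m\Phi}{2\lambda|Y|}.$$
Whether a node of height $i$ is rough depends only on $a_1,\dots,a_i$. Given these, the mean of $2^{k(v)}$ is at most $(1+1/m)^m<3$. By (10), $\mathbb E\Phi\le6(m+1)|Y|/\lambda^2$, and so $\mathbb ED_Y\le4m^2/\lambda^3$.

*The inequality.* Fix $t$ and $t'$. For a node $v$, obtain $t_v$ and $t'_v$ by subtracting the contribution of the coordinates that $v$ assigns. Call $v$ *flat* if $h_v(t_v)>\lambda|Y_v|$ or $h_v(t'_v)\le3\lambda|Y_v|$. A flat node satisfies
$$h_v(t'_v)\le3\lambda|Y_v|+h_v(t_v)/\lambda .$$
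Descend from the root, and stop on each branch at the first node that is flat or rough. The stopping nodes partition $Y$. The flat ones together contribute at most $3\lambda|Y|+h_Y(t)/\lambda$ to $h_Y(t')$.

Every node passed without stopping is smooth, and $t_v$ is steep for it. So a node with two passed children is a collision. By induction from the root, the sum of $2^{-k(v)}$ over the passed nodes of any one height is at most 1. Its sum over all stopping nodes is therefore at most $2m$. By the Cauchy–Schwarz inequality, the rough stopping nodes contribute at most
$$\sum|Y_v|\le\sqrt{2m\Phi}\le\lambda|Y|+D_Y .\qquad\square$$

### 4.2. Eliminating the members of a scheme

Fix a rich profile. Describe a plant set by $z=\mathbf 1-y\in Z=\{0,1\}^m\setminus\{\mathbf 1\}$, and write $p(z)$ for the corresponding solution. If $B$ is an initial segment of the ranking of $j$, then at every $p(z)$,
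$$\sum_{i\notin B}x_{ij}=\prod_{i\in B}z_i. \tag{11}$$
So every quadratic function of $z$ extends uniquely to an affine function on the affine hull of $\widehat F$, and we identify the two. We may assume that all formulations lie in this affine hull. Adding its equations keeps the size, removes no $p(z)$ and does not lower any bound.

Put $g_{a,t}=(a\cdot z-t)^2$.

**Lemma 11** *There is an absolute constant $C$ with the following property. Let $Q$ be a formulation that contains $p(z)$ for all $z\in Y$, and let $0<\mu<1$. There is a random variable $D\ge0$ with $\mathbb ED\le\operatorname{size}(Q)\,m^C/\mu^7$ such that*
$$h_Y(t)\le\mu|Y|+D$$
*for every integer $t\in[0,T)$ for which $g_{a,t}\ge0$ on $Q$.*

Proof:
Let $v_l$ be the functions on $Y$ given by Theorem 1. Omit those that vanish identically, and scale the others to have maximum 1. For $0<\theta<1$, put $Y_{l\theta}=\{z:v_l(z)>\theta\}$. These sets do not depend on $a$.

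If $g_{a,t}\ge0$ on $Q$, then $g_{a,t}=\sum_lu_lv_l$ on $Y$ with $u_l\ge0$. Since $g_{a,t}\le T^2$ on $Y$, we have $u_l\le T^2$. If $u_l>0$, then $v_l$ vanishes on level $t$, so $h_{Y_{l\theta}}(t)=0$.

On level $t+1$ we have $g_{a,t}=1$. Lemma 10 with $\lambda=\mu^2/(64T^2)$ therefore gives
$$h_Y(t+1)=\sum_lu_l\int_0^1h_{Y_{l\theta}}(t+1)\,d\theta\ \le\ 4\lambda\sum_{z\in Y}g_{a,t}(z)+D'\ \le\ \frac{\mu^2}{16}|Y|+D',$$
where $D'=T^2\sum_l\int_0^1D_{Y_{l\theta}}\,d\theta$.

Now apply Lemma 10 to $Y$ with parameter $\mu/8$, and call its random variable $D''$. We obtain
$$h_Y(t)\le\frac\mu2|Y|+\frac8\mu h_Y(t+1)+D''\le\mu|Y|+\frac8\mu D'+D'' .$$
The mean of $D=8D'/\mu+D''$ is $O(\operatorname{size}(Q)\,m^2T^8/\mu^7)$. □

Proof of Theorem 9:
Let $\mathcal C$ be the cone of quadratic functions in which every product $z_iz_k$, $i\ne k$, has a nonnegative coefficient. It contains all affine functions and all $g_{a,t}$.

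Call a list of formulations *complete for* $X\subseteq Z$ if the following holds: whenever $g\in\mathcal C$ attains its minimum over $X$ at $z$, some member $Q$ contains $p(z)$ and has $g\ge g(z)$ on $Q$.

*A scheme of ratio 1 is complete for $Z$.* Let $g\in\mathcal C$ have linear coefficients $g_i$ and quadratic coefficients $g_{ik}$. For small $\sigma>0$, all the numbers $f_i+\sigma g_i$ and $\sigma g_{ik}$ are nonnegative. Use them as multipliers of the left sides of (11) for $B=\{i\}$ and $B=\{i,k\}$. This gives service costs that increase weakly along the rankings. With the given fixed costs, the objective is $\sigma g$ plus a constant.

If $z$ minimizes $g$, apply this to $g+\epsilon\operatorname{dist}(\cdot,z)$, whose only minimizer is $z$. One member serves these instances along a sequence $\epsilon\to0$, and it is as required.

*Completeness passes to a level.* Suppose that a list is complete for $X$, and that $X'=\{z\in X:a\cdot z=t\}$ is nonempty. Keep the members on which $g_{a,t}\ge0$, and add the equation $g_{a,t}=0$ to each. We claim that the new list is complete for $X'$.

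If $z$ minimizes $g\in\mathcal C$ over $X'$, it minimizes $g+Hg_{a,t}$ over $X$ for all large $H$. One member $Q$ witnesses this for arbitrarily large $H$. Dividing by $H$ and passing to the limit shows that $g_{a,t}\ge0$ on $Q$. On the part of $Q$ where $g_{a,t}=0$, we have $g\ge g(z)$. This proves the claim.

*Counting.* For a list that is complete for a nonempty $X$, put
$$Y_Q=\{z\in X:p(z)\in Q\},\qquad \omega=\frac1{|X|}\sum_Q|Y_Q| .$$
Completeness gives $\omega\ge1$. Let $\Sigma$ be the size of the original scheme. We may assume $\Sigma\le2^m$, so initially $\omega\le2^m$. Put
$$R=\big\lceil\sqrt{m/\log m}\,\big\rceil,\qquad \mu=\frac{2^{-m/R}}{4T},\qquad E=\frac{\Sigma m^C}{\mu^7},$$
and suppose that $E\le|Z|/(2T^R)$.

Apply Lemma 11 to each member $Q$ and its set $Y_Q$. Choose $a$ for which the sum of the variables $D$ is at most $E$. Then choose a level $X'$ with $|X'|\ge|X|/T$, and pass to it. The size of the list does not grow, and the new value $\omega'$ satisfies
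$$\omega'\le\frac{\mu\omega|X|+E}{|X'|}\le\mu T\omega+\frac{E}{|X'|}.$$
Starting from $X=Z$, do this $R$ times. At each step $|X'|\ge|Z|/T^R$, so $E/|X'|\le1/2\le\omega'/2$ and hence $\omega'\le2\mu T\omega$. At the end, $\omega\le(2\mu T)^R2^m=2^{-R}<1$, a contradiction.

Thus $E>|Z|/(2T^R)$, which gives
$$\Sigma>\frac{\mu^7(2^m-1)}{2m^CT^R}=2^{\,m-O(m/R+R\log m)}=2^{\,m-O(\sqrt{m\log m})}.\qquad\square$$

## 5. Conclusions

For the SPLP with general service costs and known fixed costs, the best worst-case ratio of a polynomial-size reduction scheme is exactly 2. Polynomial-size formulations that contain the efficient region achieve no constant ratio, so discarding further solutions is a real advantage. Two cuts on the plant variables already attain the best ratio. To remove the gap altogether, a scheme must in the worst case be almost as large as the list of all plant sets.

The lower bounds count all the LPs that a method can produce. They do not restrict cuts whose coefficients vary continuously with the service costs, or procedures that are free to fix all $m$ plant variables. Two questions remain open: whether the constant of Corollary 8 is the threshold for metric costs, and whether the bound of Theorem 5 can be raised to $2^{\Omega(m)}$.
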